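# How Many Weights Does the Method of Weighting Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Q-R factorization of a weighted least squares matrix, ordered for sparsity, is guaranteed only a small normwise backward error $u$. Suppose that $j$ such factorizations, with optional damping, are used to solve an equality constrained problem of condition $\kappa\le 1/u$. We show that the worst-case number of matrix-vector products and triangular solves is $\max\{1,(u\kappa^{1+1/j})^{1/2}\}$, up to factors polynomial in $j$ and $\log(1/u)$. The worst case is over all dimensions and all admissible factorization errors, and the subsequent arithmetic is exact. The lower bound covers randomized methods that choose their weights adaptively and keep the orthogonal factors. It is attained by an iteration that discards those factors.

## 1. Introduction

Let $A\in R^{m\times n}$ and $B\in R^{p\times n}$ satisfy $\operatorname{rank}(B)=p$ and $N(A)\cap N(B)=\{0\}$. The problem

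$$\text{(LSE)}\qquad \min_{Bx=d}\|Ax-b\|$$

then has a unique solution, which is linear in the data:

$$x_{LSE}=Fb+Gd .$$

All norms are 2-norms, and we write $f=(b^T,d^T)^T$. We scale so that $\|A\|=\|B\|=1$, which makes $\|F\|$ and $\|G\|$ the condition numbers of Eldén [11]. Let $\mathcal P(\kappa)$ be the class of such problems, of any dimensions, with $\|F\|,\|G\|\le\kappa$.

The method of weighting approximates $x_{LSE}$ by the minimizer $x(w)$ of $\|Ax-b\|^2+w^2\|Bx-d\|^2$. Van Loan [18,19] showed by example that a large weight is harmful when the rows and columns cannot be ordered for stability. He proposed two ways of working with moderate weights: extrapolation from several factorizations, and iterative improvement with one. At the end of [18] he asks how the weights should be spaced, and whether the iteration can do without the complete Q-R factorization. The latter matters because sparse algorithms such as [13] discard $Q$.

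We ask how well any scheme of this kind can do. The rules are as follows.

**Factorizations.** A method may select a weight $w>0$ and a damping parameter $\varepsilon\ge0$. This makes available a nonsingular upper triangular $R$ and a matrix $\hat Q$ such that

$$C=\begin{bmatrix}wB\\A\\ \varepsilon I\end{bmatrix},\qquad C+E=QR,\qquad Q^TQ=I,\qquad \|E\|\le u\|C\|,\qquad \|\hat Q-Q\|\le u. \tag{1.1}$$

Nothing else is promised about the errors. Damping does not alter the sparsity structure of $R$. We assume $u\le1/4$ and $1\le\kappa\le1/u$ throughout.

**Operations.** An operation is the product of a vector with $A$, $B$, one of the $\hat Q$, one of the $R^{-1}$, or a transpose of these. The method knows $u,\kappa,b,d$, but it reaches the matrices only through operations. Operations are exact, and all other computation is free. Weights and vectors may be chosen adaptively and at random.

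These rules admit both of Van Loan's techniques, the seminormal equations, and Krylov methods preconditioned by the factors. They idealize a computation in which the factorizations are expensive and are done in lower precision than the rest.

For weights $1\le w_1\le\dots\le w_j\le1/u$, define

$$\Gamma=\max\left\{1,\ \ u\kappa w_1,\ \ \max_{i<j}\Big(u\kappa\,\frac{w_{i+1}}{w_i}\Big)^{1/2},\ \ \frac{\kappa}{w_j}\right\}. \tag{1.2}$$

A weight $w$ outside $[1,1/u]$ is replaced in this formula by $\bar w=\min\{\max\{w,1\},1/u\}$.

Our main result is that, for weights in $[1,1/u]$, the worst-case number of operations is $\Gamma$, up to logarithms and a power of $j$. The smallest value of $\Gamma$ for $j$ weights is

$$\Gamma_j=\max\{1,\ (u\kappa^{1+1/j})^{1/2}\}. \tag{1.3}$$

Neither adaptive weights nor weights outside the interval improve on this. Thus, for fixed $j$, the iteration is cheap up to $\kappa\approx u^{-j/(j+1)}$, and its cost grows like a power of $\kappa$ thereafter.

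The closest earlier work concerns particular algorithms. Barlow [3] and Barlow and Vemulapati [4] analyze Van Loan's iteration and show that two steps can suffice for well-conditioned or moderately ill-conditioned problems. Björck [5] studies refinement without $Q$. Gao, Ma and Shao [12] treat mixed precision refinement for (LSE). With row and column pivoting there are row-wise error bounds stronger than (1.1) [7,16], and our lower bound does not apply to methods that rely on them.

Lower bounds are known for methods that use products with the data matrices alone [6,9,14]. For constrained problems in that setting, Salim et al. [17] show that the difficulties caused by the objective and by the constraints multiply. With one factorization, nesting two iterations likewise gives a count of order $(1+u\kappa w)(1+\kappa/w)$, which exceeds $u\kappa^2$ for every $w$. We show that here the two costs can be added. The result is $\kappa\sqrt u$ at $w=u^{-1/2}$, and this is optimal up to logarithms. We know of no earlier lower bound that allows inexact factors for several weights.

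Sections 2 and 3 establish the upper bound. Section 4 constructs a family of hard problems for each nontrivial term in (1.2), and Section 5 derives the lower bound from them. We close with some questions that remain.

## 2. A Product Formula for the Weighted Matrices

Define

$$M(\nu,\varepsilon)=A^TA+\nu^2B^TB+\varepsilon^2I ,$$

so that $M(\nu,0)\,x(\nu)=A^Tb+\nu^2B^Td$. We write $\preceq$ for the semidefinite ordering.

**Lemma 2.1**

*For a problem in $\mathcal P(\kappa)$, $\nu\ge1$ and $\varepsilon\ge0$:*

(a) $M(\nu,\varepsilon)\succeq I/(2\kappa^2)$,

(b) $(\nu^2+(1+\varepsilon^2)\kappa^2)^{-1}I\preceq BM(\nu,\varepsilon)^{-1}B^T\preceq\nu^{-2}I$,

(c) $\|M(\nu,\varepsilon)^{-1}B^T\|\le\kappa/\nu^2$,

(d) $\|x(\nu)-x_{LSE}\|\le2\kappa^3\|f\|/\nu^2$.

**Proof**

Every $x$ solves (LSE) with data $b=Ax$, $d=Bx$. Hence $\|x\|\le\kappa(\|Ax\|+\|Bx\|)$, which gives (a).

Write $M=M(\nu,\varepsilon)$. The upper bound in (b) follows from $M\succeq\nu^2B^TB$. Since $BG=I$, the lower bound follows from

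$$y^T(BM^{-1}B^T)^{-1}y=\min_{Bx=y}x^TMx\le(Gy)^TM(Gy).$$

If $z=M(\nu,0)^{-1}B^Ty$, then $A^TAz\in\operatorname{Ran}(B^T)$. Thus $z$ solves (LSE) with data $b=0$, $d=Bz$, and so $z=GBz$. By (b), $\|z\|\le\kappa\|y\|/\nu^2$. This proves (c) for $\varepsilon=0$. The general case follows because $\|M(\nu,\varepsilon)^{-1}M(\nu,0)\|\le1$.

Finally, let $r=b-Ax_{LSE}$. Then $\|r\|\le\|b-AGd\|\le2\kappa\|f\|$, and $A^Tr=B^T\lambda$ with $\lambda=G^TA^Tr$. Since $x(\nu)-x_{LSE}=M(\nu,0)^{-1}B^T\lambda$, part (d) follows from (c). □

The next result says that a change of weight and a change of damping hardly interact. Its algebraic form is that of the approximate factorizations used in alternating direction methods [10]. The remainder is small because of Lemma 2.1(c).

**Theorem 2.2**

*For a problem in $\mathcal P(\kappa)$, $\nu,\nu'\ge1$ and $\varepsilon\ge0$,*

$$M(\nu',\varepsilon)\,M(\nu,\varepsilon)^{-1}M(\nu,0)=M(\nu',0)(I-\Theta),\qquad \|\Theta\|\le\left(\frac{\kappa\varepsilon}{\min\{\nu,\nu'\}}\right)^2 .$$

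**Proof**

Put $M=M(\nu,\varepsilon)$ and $\tau=\nu'^2-\nu^2$. The left side is

$$(M+\tau B^TB)M^{-1}(M-\varepsilon^2I)=M(\nu',0)-\tau\varepsilon^2B^TBM^{-1}.$$

Hence $\Theta=\tau\varepsilon^2\,[M(\nu',0)^{-1}B^T]\,[BM^{-1}]$. Two applications of Lemma 2.1(c) give $\|\Theta\|\le\kappa^2\varepsilon^2|\nu^{-2}-\nu'^{-2}|$. □

## 3. An Iteration Without the Orthogonal Factors

For each weight $w_i\in[1,1/u]$ we request a factorization with $\varepsilon=4uw_i$ and keep only its triangular factor $R_i$. Adding rows to obtain a reliable preconditioner is a familiar device; see [2]. In (1.1) we now have $\|C\|\le2w_i$, so $\|E\|\le\varepsilon/2\le\sigma_{\min}(C)/2$. Therefore

$$\tfrac14M^{(i)}\preceq R_i^TR_i\preceq\tfrac94M^{(i)},\qquad M^{(i)}=M(w_i,4uw_i). \tag{3.1}$$

Each factor will be used twice, once to lower the damping and once to raise the weight. Theorem 2.2 combines the resulting solvers in sequence, so that their costs add.

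**Theorem 3.1**

*Let $1\le w_1\le\dots\le w_j\le1/u$ and $0<\eta\le1$. There is a deterministic method that uses $R_1,\dots,R_j$, makes no use of the $\hat Q$, and for every problem in $\mathcal P(\kappa)$ finds $\hat x$ with $\|\hat x-x_{LSE}\|\le\eta\|f\|$ in*

$$O\!\left(j^3\,\Gamma\,\log^3\frac1{u\eta}\right)$$

*operations. The implied constant is absolute.*

**Proof**

Let $K=12\sqrt j$ and $\nu_*=Kw_j\kappa^2/\eta$. By Lemma 2.1(d), it suffices to compute $x(\nu_*)$ to within $\eta\|f\|/2$.

*The preconditioner.* For $i=1,\dots,j$ set

$$(\nu_{2i-1},\varepsilon_{2i-1})=(Kw_i,\ 4uw_i/\Gamma),\qquad(\nu_{2i},\varepsilon_{2i})=(K\Gamma w_i,\ 4uw_i),$$

with the two exceptions $\varepsilon_1=0$ and $\nu_{2j}=\nu_*$. From $u\kappa\le1$ and $u\kappa w_{i+1}\le\Gamma^2w_i$ we obtain

$$\frac{\kappa\varepsilon_k}{\min\{\nu_{k-1},\nu_k\}}\le\frac4K,\qquad k=2,\dots,2j .$$

Let $M_k=M(\nu_k,\varepsilon_k)$ and $M_k'=M(\nu_{k-1},\varepsilon_k)$, and define

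$$P=M_1^{-1}\,(M_2'M_2^{-1})\cdots(M_{2j}'M_{2j}^{-1}). \tag{3.2}$$

Applying Theorem 2.2 repeatedly to $P^{-1}$, starting from the right, gives

$$P^{-1}=M(\nu_*,0)(I-\Theta_{2j})\cdots(I-\Theta_2),\qquad\|\Theta_k\|\le\frac1{9j}.$$

Consequently

$$\|I-PM(\nu_*,0)\|\le\Big(1-\frac1{9j}\Big)^{-2j}-1\le\frac27 . \tag{3.3}$$

*The inner solves.* Recall the standard bound for preconditioned Chebyshev iteration. If $\alpha R^TR\preceq M\preceq\beta R^TR$ with known $\alpha,\beta>0$, then $h$ steps apply a fixed symmetric matrix $Y$ with

$$\|Y-M^{-1}\|\le2e^{-2h\sqrt{\alpha/\beta}}\,\|M^{-1}\| .$$

Comparing coefficients shows that

$$\Gamma^{-2}M^{(i)}\preceq M_{2i-1}\preceq K^2M^{(i)}\quad(i>1),\qquad M^{(i)}\preceq M_{2i}\preceq K^2\Gamma^2M^{(i)}\quad(i<j).$$

Since $4uw_1/\Gamma\le4/\kappa$, Lemma 2.1(a) gives $M(Kw_1,4uw_1/\Gamma)\preceq33M_1$. The first comparison therefore holds for $i=1$ as well, with $\Gamma^{-2}/33$ on the left. By (3.1), each $M_k^{-1}$ with $k<2j$ can be applied to relative accuracy $\delta$ in $O(K\Gamma\log(1/\delta))$ operations.

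For the last factor, put $M=M^{(j)}$ and $\tau=\nu_*^2-w_j^2$. Then

$$M_{2j}^{-1}=M^{-1}-M^{-1}B^TS^{-1}BM^{-1},\qquad S=BM^{-1}B^T+\tau^{-1}I .$$

By Lemma 2.1(b), the eigenvalues of $S$ lie in a known interval whose endpoints have ratio at most

$$1+\kappa^2/w_j^2+16u^2\kappa^2\le18\Gamma^2 .$$

Replace $M^{-1}$ by its Chebyshev approximation, which costs $O(\log(1/\delta))$ operations by (3.1). The resulting approximation to $S$ is symmetric. For $\delta$ below a fixed power of $u$, its eigenvalues obey the same bounds to within a factor of 2. We invert it by Chebyshev iteration, for a total of $O(\Gamma\log^2(1/\delta))$ operations.

*The outer iteration.* The matrices $M_k$, $M_k'$, $M^{(i)}$, $M(\nu_*,0)$, $S$ and their inverses all have norms bounded by a fixed power of $j/(u\eta)$. The product (3.2) has $4j-1$ factors. Hence $\delta=(u\eta/j)^{c_0j}$, with a large enough absolute constant $c_0$, yields an approximation $\tilde P$ for which (3.3) holds with $1/2$ on the right. One application of $\tilde P$ costs $O(j^3\Gamma\log^2(1/(u\eta)))$ operations.

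Starting from $x=0$, repeat

$$x:=x+\tilde P\left[A^T(b-Ax)+\nu_*^2B^T(d-Bx)\right].$$

Each step at least halves the distance to $x(\nu_*)$. Since $\|x(\nu_*)\|\le2\kappa\|f\|$, it suffices to take $O(\log(1/(u\eta)))$ steps. □

## 4. Problems That Defeat Badly Placed Weights

The rows and columns of the matrices in this section are assigned to *levels* $1,\dots,q$. Columns are ordered by level, with one or two to a level. A matrix has *reach* $\Lambda$ if its entries vanish whenever the row and column levels differ by more than $\Lambda$. Reaches add under multiplication.

We shall place the data on level 1 and spread the solution over all levels. We then arrange that every available operation has short reach. The first lemma uses the polynomial approximation argument of Demko, Moss and Smith [8] for this purpose.

**Lemma 4.1**

*Suppose that $C$ and $M=C^TC$ have reach 1. Suppose also that $H\preceq M\preceq2H$, where $H$ is positive definite and $H^{-1}$ has reach 1. Then there are $E,Q,\hat Q,R$ satisfying the conditions of (1.1) such that $R^{-1}$ and $\hat Q$ have reach $O(\log(1/u))$.*

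**Proof**

The matrix $\Phi=I-(2H)^{-1}M$ has its eigenvalues in $[0,1/2]$. With $L=\lceil\log_2(1/u)\rceil$, set

$$Y=\sum_{k=0}^{L-1}\Phi^k(2H)^{-1}=(I-\Phi^L)M^{-1}.$$

This matrix is symmetric and has reach $2L$. The eigenvalues of $YM$ lie in $[1-u,1]$, so $Y$ is positive definite. Cholesky factorization in reverse order gives $Y=R^{-1}R^{-T}$, where $R^{-1}$ is upper triangular and lies within the band of $Y$. Thus $R^{-1}$ and $\hat Q=CR^{-1}$ have reach $O(L)$.

The matrix $\hat Q^T\hat Q$ is similar to $YM$. In the thin SVD $\hat Q=U\Sigma V^T$, the singular values therefore lie in $[\sqrt{1-u},1]$. Taking $Q=UV^T$, we have $\|\hat Q-Q\|\le u$ and

$$E=QR-C=U(\Sigma^{-1}-I)U^TC,\qquad\|E\|\le u\|C\| .\qquad\square$$

Now fix $g$ with $80\le g\le\kappa$, and put

$$q=\lfloor g/20\rfloor,\qquad\theta=\frac1{10q},\qquad s=\frac{10q}{\kappa}\le\frac12 .$$

Let $J$ be the $q\times q$ lower bidiagonal matrix with diagonal entries $1/2$ and subdiagonal entries $-1/2$. Then $\|J\|\le1$, $\|J-I\|\le1$ and $\|J^{-1}\|\le2q$. We define three kinds of problem, and for each we call certain weights *useless*.

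**Problem I.** Take $A=sJ$ and $b=(s/2)e_1$, with no constraints. A weight is useless if $u\bar w\ge s$.

**Problem II.** Take $A=I$, $b=0$, $B=sJ$ and $d=(s/2)e_1$. A weight is useless if $s\bar w\le1$.

**Problem III($t$)**, for $s\le t\le1$. There are $2q$ unknowns. Row $k$ of $B$ is $s(e_{2k-1}-e_{2k})^T/\sqrt2$ for $k=1,\dots,q$, and $d=0$. Take $b=te_1$ and

$$A=t\,\operatorname{diag}(1,\Omega,\dots,\Omega,\theta),\qquad\Omega=\frac1{\sqrt2}\begin{bmatrix}1&-1\\ \theta&\theta\end{bmatrix},$$

with $q-1$ copies of $\Omega$. A weight is useless if $s\bar w\le\theta t$ or $u\bar w\ge2t$.

In I and II, unknown $k$ is on level $k$. In III, unknowns $2k-1$ and $2k$ are on level $k$. Row $k$ of $B$ is on level $k$. Row $i$ of $A$, and of $\varepsilon I$, is on the level of unknown $i$. All the matrices $A$ and $B$ have reach 1.

Chains like $J$ are classical in lower bounds [14], and splitting a chain into two interleaved block diagonal parts occurs in [1]. The point of III is its scaling. A small weight barely registers the constraints, while a large weight permits an error that erases the couplings in $A$.

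**Lemma 4.2**

*Each of these problems has the following properties.*

(a) *$\|A\|,\|B\|\le1$ and $\|F\|,\|G\|\le\kappa$.*

(b) *Every component of the solution lies in $[0.8,1.2]$.*

(c) *If $w$ is useless and $\varepsilon\ge0$, there is a factorization $C+E=QR$, with $\|E\|\le u\max\{\|C\|,1,w\}$, and a $\hat Q$ with $\|\hat Q-Q\|\le u$, such that $R^{-1}$ and $\hat Q$ have reach $\Lambda=O(\log(1/u))$.*

**Proof**

In I and II, $\|(sJ)^{-1}\|\le\kappa/5$ and the solution is the vector of ones. This gives (a) and (b) for those problems.

In III, the singular values of $A$ are $t$ and $\theta t$, and those of $B$ equal $s$. Hence $\|F\|\le1/(\theta t)\le\kappa$. Since $Gy$ minimizes $\|Ax\|$ subject to $Bx=y$,

$$\|Gy\|\le\frac{\|AB^+y\|}{\theta t}\le\frac{\|y\|}{\theta s}=\kappa\|y\| .$$

A feasible vector has $x_{2k-1}=x_{2k}=\xi_k$, and $\|Ax-b\|^2/t^2$ equals

$$(\xi_1-1)^2+\frac12\sum_{k<q}(\xi_k-\xi_{k+1})^2+\theta^2\Big[\frac12\sum_{k<q}(\xi_k+\xi_{k+1})^2+\xi_q^2\Big].$$

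At the vector of ones this is $\theta^2(2q-1)<1/(50q)$. At the minimizer, the Cauchy-Schwarz inequality therefore gives

$$|\xi_k-1|\le|\xi_1-1|+\sum_{i<q}|\xi_i-\xi_{i+1}|\le\sqrt{\frac{2q}{50q}}=\frac15 .$$

This completes (a) and (b).

For (c), consider first the large weights. In I we replace $A$ by $sI$, a change of norm at most $s$. In III we replace $A$ by $tI$, a change of norm at most $2t$. In both cases $\|E\|\le u\bar w\le u\max\{1,w\}$. The matrix $C+E$ has reach 0, and so do its exact factors and $R^{-1}$. We take $\hat Q=Q$.

For the small weights we have $s\bar w\le1$. Since $s>u$, this implies $\bar w<1/u$ and hence $w\le\bar w$. In both II and III it follows that $w^2B^TB\preceq A^TA$. Lemma 4.1 now applies with $H=A^TA+\varepsilon^2I$, which is block diagonal and has an inverse of reach 1. □

Let $\mathcal F$ consist of I, II, and III($t$) for every integer power of two $t\in[s,1]$. Since $s\ge40/\kappa$, the number $\rho$ of problems in $\mathcal F$ is at most $\log_2\kappa$.

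**Lemma 4.3**

*If a set of weights has $\Gamma\ge g$, then there is a problem in $\mathcal F$ for which all of them are useless.*

**Proof**

We may replace each weight by $\bar w$. If $u\kappa w_1\ge g$, take I. If $\kappa/w_j\ge g$, take II. Otherwise $u\kappa w_{i+1}/w_i\ge400q^2$ for some $i$. The endpoints of the interval

$$\left[\,100q^2w_i/\kappa,\ \ uw_{i+1}/2\,\right]\subset[s,1]$$

then have ratio at least 2, so it contains a power of two $t$. We have $sw_i\le\theta t$ and $uw_{i+1}\ge2t$. Every weight is thus useless for III($t$). □

## 5. The Lower Bound

Short reach is not enough by itself, because a method could simply guess the solutions in Section 4. To prevent this we replace each unknown by a vector in $R^D$ and insert a random rotation between neighboring levels. The argument is a linear algebra form of pointer chasing [15]. Its use of rotational invariance is standard in matrix-vector lower bounds [6,9].

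Let $U_2,\dots,U_q$ be independent Haar distributed $D\times D$ orthogonal matrices, which we call *links*. Put

$$Z_1=I,\qquad Z_k=U_kZ_{k-1},\qquad z_k=Z_ke_1 .$$

In a *forward round*, a procedure submits a list of pairs $(k,v)$ and receives all the products $U_kv$. In a *backward round* it receives the products $U_k^Tv$.

**Lemma 5.1**

*Suppose a randomized adaptive procedure makes $T$ rounds, with prescribed directions, and submits at most $h<D$ vectors in all to each link. It then chooses a subspace $\mathcal Y\subset R^D$ of dimension at most $h$. If $k\ge T+2$, then*

$$\mathbb E\,\|\Pi_{\mathcal Y}z_k\|^2\le\frac{(T+1)h}{D-h},$$

*where $\Pi$ denotes orthogonal projection.*

**Proof**

We may fix the random choices of the procedure. For $T=0$ the claim holds because $z_k$ is uniform on the unit sphere. We proceed by induction.

Let $\mathcal D$ be the span of the vectors submitted to $U_k$ and the answers received from $U_k^T$. Let $\mathcal R=U_k\mathcal D$. If the last round was forward, then $\mathcal D$ is determined by the first $T-1$ rounds. If it was backward, then $\mathcal R$ is. Moreover,

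$$\|\Pi_{\mathcal D}z_{k-1}\|=\|\Pi_{\mathcal R}z_k\| .$$

The induction hypothesis applies to both $k-1$ and $k$. In either case, therefore, $\mathbb E\|\Pi_{\mathcal R}z_k\|^2\le Th/(D-h)$.

Now condition on all the answers and on all links other than $U_k$. This fixes $\mathcal Y$, $z_{k-1}$ and the restriction of $U_k$ to $\mathcal D$. By invariance of Haar measure, the restriction to $\mathcal D^\perp$ is a uniformly random isometry onto $\mathcal R^\perp$. Thus $z_k$ is the sum of the fixed vector $\Pi_{\mathcal R}z_k$ and a vector of norm at most 1 whose direction is uniform in $\mathcal R^\perp$. The second vector has mean zero, and its projection on $\mathcal Y$ has mean square at most $h/(D-h)$. Adding the two contributions proves the claim. □

**Theorem 5.2**

*There is an absolute constant $c>0$ with the following property. Let $80\le g\le\kappa\le1/u$. There is a random problem in $\mathcal P(\kappa)$ with $O(g^4\log^2\kappa)$ unknowns, together with factorizations satisfying (1.1) for all $w$ and $\varepsilon$, such that for every method using at most*

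$$\frac{c\,g}{\log(1/u)}$$

*operations, the following holds with probability at least $0.99$: either the weights it has chosen have $\Gamma<g$, or its output satisfies*

$$\|\hat x-x_{LSE}\|\ge\frac{\max\{\|x_{LSE}\|,\|f\|\}}{\sqrt{12\log_2\kappa}} . \tag{5.1}$$

A method that requests no factorization is regarded here as requesting one and ignoring it.

**Proof**

*The problem.* Take $D=1000\rho q^3$. We *lift* a matrix by replacing each entry $a$, with row level $k$ and column level $k'$, by the block $aZ_kZ_{k'}^T$. We lift a vector by replacing each entry $a$ on level $k$ by $az_k$.

Lifting preserves sums, products, transposes and norms. It also preserves upper triangular form, since the diagonal blocks of a lifted $R$ are multiples of $I$. A lifted pair $(A,B)$ is orthogonally equivalent to $D$ copies of the original pair. It therefore has the same $\|F\|$ and $\|G\|$, and the solution of the lifted problem is the lifted solution.

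Lift every member of $\mathcal F$, using independent links for different members. Form the direct sum of these problems and the scalar problem $A=B=1$, $b=d=0$. By Lemma 4.2(a) the result lies in $\mathcal P(\kappa)$. It has at most $2q\rho D+1$ unknowns. Its data $b,d$ are supported on level 1 and so reveal nothing about the links.

*The factorizations.* Given $w$ and $\varepsilon$, use the lifted factors of Lemma 4.2(c) on each member for which $w$ is useless. Use exact factors on the other summands. The full matrix has $\|C\|\ge\max\{1,w\}$, so the direct sum of these factorizations satisfies (1.1).

*One member.* Fix a member of $\mathcal F$. Modify the method so that it stops, with output zero, as soon as it requests a weight that is not useless for this member. Regard the links of the other members as part of the method's own randomness.

On the fixed member, each operation of the modified method multiplies by the lift of a known matrix of reach $\Lambda$. The input consists of at most $5q$ vectors in $R^D$. The product can be formed by carrying each of them up to $\Lambda$ levels upward and up to $\Lambda$ levels downward. This takes $\Lambda$ forward and $\Lambda$ backward rounds, and each vector crosses each link at most once.

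Choose $c$ so that the number of operations is at most $q/(8\Lambda)$. The modified method is then simulated by $T\le q/4$ rounds, with at most $h=q^2$ vectors per link. Since $q\ge4$, every level $k>q/2$ satisfies $k\ge T+2$.

On each such level select one unknown. Let $\gamma_k$ be the cosine of the angle between $z_k$ and the corresponding block of the output, with $\gamma_k=0$ if that block vanishes. By Lemma 5.1, $\mathbb E\gamma_k^2\le q^3/(D-q^2)$. Markov's inequality gives

$$\Pr\Big\{\sum_{k>q/2}\gamma_k^2>\frac q8\Big\}\le\frac{8q^3}{D-q^2}<\frac1{100\rho}.$$

Outside this event, Lemma 4.2(b) shows that the squared error of the modified method is at least

$$0.64\sum_{k>q/2}(1-\gamma_k^2)\ge0.24\,q . \tag{5.2}$$

*All members.* With probability at least $0.99$, the bound (5.2) holds for all $\rho$ modified methods at once. If the weights chosen by the original method have $\Gamma\ge g$, then by Lemma 4.3 its run coincides with that of one of the modified methods. Its squared error is then at least $0.24q$. Since

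$$\|x_{LSE}\|^2\le2.88\,q\rho,\qquad\|f\|^2\le\rho,\qquad\rho\le\log_2\kappa,$$

we obtain (5.1). □

It remains to choose the weights.

**Corollary 5.3**

*The minimum of $\Gamma$ over all sets of at most $j$ weights is the number $\Gamma_j$ in (1.3). It is attained by*

$$w_i=u^{-1/2}\,\kappa^{(2i-j-1)/(2j)},\qquad i=1,\dots,j. \tag{5.3}$$

*Let $u\le\eta\le1$. Consider methods that use at most $j$ factorizations and achieve $\|\hat x-x_{LSE}\|\le\eta\|f\|$ with probability at least $1/2$, for every problem in $\mathcal P(\kappa)$ and all factorizations satisfying (1.1).*

(a) *There is such a method that is deterministic, makes no use of the $\hat Q$, and needs $O(j^3\Gamma_j\log^3(1/u))$ operations.*

(b) *If $\Gamma_j\ge80$ and $\eta<(12\log_2\kappa)^{-1/2}$, every such method needs more than $c\,\Gamma_j/\log(1/u)$ operations in the worst case.*

**Proof**

By (1.2),

$$\Gamma^{2j}\ge(u\kappa w_1)\cdot\prod_{i<j}\frac{u\kappa w_{i+1}}{w_i}\cdot\frac{\kappa}{w_j}=u^j\kappa^{j+1}.$$

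Thus $\Gamma\ge\Gamma_j$, and $\Gamma_j$ does not increase with $j$. The weights (5.3) lie in $[1,1/u]$ and make every nontrivial term in (1.2) equal to $(u\kappa^{1+1/j})^{1/2}$. Part (a) follows from Theorem 3.1. Part (b) follows from Theorem 5.2 with $g=\Gamma_j\le\kappa$. □

The weights (5.3) form a geometric progression with ratio $\kappa^{1/j}$ and geometric mean $u^{-1/2}$. In particular, the single weight $u^{-1/2}$ minimizes $\Gamma$ for every $\kappa\le1/u$.

The following table evaluates the formulas for $u=10^{-16}$, without constants or logarithms. The first row is the count for the nested iteration mentioned in Section 1.

| $\kappa$ | $10^8$ | $10^{10}$ | $10^{12}$ | $10^{14}$ |
|---|---|---|---|---|
| $u\kappa^2$ | 1 | $10^4$ | $10^8$ | $10^{12}$ |
| $\Gamma_1$ | 1 | $10^2$ | $10^4$ | $10^6$ |
| $\Gamma_2$ | 1 | 1 | 10 | 316 |
| $\Gamma_3$ | 1 | 1 | 1 | 22 |

## 6. Conclusions

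Under the rules of Section 1, the worst-case value of a set of weights is given by (1.2), and a geometric progression minimizes it. Keeping the orthogonal factors saves at most a factor polynomial in $j$ and $\log(1/u)$. Three matters lie outside what we have proved.

(i) Theorem 3.1 assumes exact arithmetic after the factorizations. How much precision does the iteration actually require?

(ii) The errors in Theorem 5.2 are permitted by (1.1), but we have not shown that a particular Q-R code commits them. Is there a sparse problem on which the George-Heath algorithm forces the same count?

(iii) For fixed $j$, the bounds in Corollary 5.3 differ by four powers of $\log(1/u)$. What is the correct logarithmic factor?
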